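# DENOISING EXTREMAL $C_4$-FREE GRAPHS: A DEGREE THRESHOLD SET BY THE CHARACTERISTIC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Flow-matching generators for extremal graphs are trained to recover good constructions from corrupted copies. We ask how hard this task is when the training set already consists of an optimal construction. Our target is the $C_4$-free polarity graph over $\mathbb F_q$, randomly relabelled, with every pair flipped with a fixed probability. We determine the polynomial degree needed to denoise it, up to a constant factor. If the characteristic $p$ is at least a large constant times $\log q$, this degree is $(\log q)^2\min\{p,(\log q)^2\}$. It is therefore of order $\log^4 n$ on $n$ vertices for prime fields, and every exponent between three and four occurs for other fields. Below the threshold, the best polynomial is asymptotically the rule that reads only the queried pair. Above it, the error vanishes, and the same polynomial recovers the whole graph in quasi-polynomial time. A lower bound of order $\log^3 n$ holds for polarity graphs of arbitrary projective planes.

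## 1 INTRODUCTION

Learned search for extremal structures fits a generative model to the best constructions found so far (Charton et al., 2024). Anonymous (2026) implements this step for $C_4$-free graphs with discrete flow matching (Gat et al., 2024). An equivariant network receives a corrupted graph and predicts each clean edge, using the entire graph as context. That work proves that its architecture can count the length-three paths that determine the cost of an edge flip. It also cautions that this does not amount to representing the optimal denoiser.

This raises a question about the training objective itself. Suppose the search has succeeded and its corpus holds an extremal graph. How complex must a denoiser be before the rest of the corrupted graph helps it predict an edge?

We answer this for polarity graphs, measuring complexity by polynomial degree. Counts of length-three paths have degree three. The degree needed for denoising grows with the graph, and it depends on the field used to construct it. The relevant structures are the smallest subgraphs of logarithmic average degree, whose size is governed by the Szemerédi–Trotter theorem.

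Our contributions are:

1. **The degree threshold.** We prove matching upper and lower bounds at every fixed noise level, for all fields of at least logarithmic characteristic.
2. **No gain from context below the threshold.** The optimal low-degree denoiser is asymptotically a function of one bit. For arbitrary planes this holds up to degree $c\log^3 n$.
3. **Exact recovery in quasi-polynomial time.** The graph is recovered in time $\exp(O(\log^4 n))$ over the same fields, although only an $O(n^{-1/2})$ fraction of the observed edges belong to it.

## 2 RELATED WORK

**Denoising and generation.** Ghio et al. (2024) and Montanari & Vu (2025) study distributions that are easy to sample but appear hard to denoise, including spin systems and sparse low-rank matrices. We find such a gap, measured by degree, for the solution of an extremal problem. Jamadandi & Keriven (2026) study experimentally when a diffusion model restores a single training graph after edge deletions.

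**Planted subgraphs.** Schramm & Wein (2022) bound low-degree estimation by joint cumulants. We use their bound, written as a dual certificate in the manner of Sohn & Wein (2025). Carpentier et al. (2025) treat several latent-permutation models, and Yu et al. (2024) treat constant-degree detection of arbitrary subgraphs. The closest general recovery results are those of Huleihel (2026). They give statistical thresholds, and lower bounds at degree $O(\log n)$ for planted graphs of average degree polynomially below $\sqrt n$. Our graphs are spanning, have average degree about $\sqrt n$, and we locate the degree at which recovery begins. Barak et al. (2018) align correlated *random* graphs in quasi-polynomial time using small subgraphs.

**Incidences and tools.** We rely on the Szemerédi–Trotter theorem in positive characteristic of Lewko (2026); see also the independent work of Miao & Xie (2026). Our estimator searches for the standard extremal grid (Elekes, 2002). Its analysis borrows the distance argument for expander codes (Sipser & Spielman, 1996) and random self-correction (Blum et al., 1993). The lower bound uses the Mayer cluster expansion (Friedli & Velenik, 2017).

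## 3 METHOD

### 3.1 EXTREMAL TARGETS

Let $\mathcal P$ be a set of size $n=q^2+q+1$. Let $A$ be a symmetric zero–one matrix indexed by $\mathcal P$ with

$$A^2=qI+J,\qquad \operatorname{tr}A=q+1, \tag{1}$$

where $J$ is the all-ones matrix. Deleting the diagonal gives a *polarity graph* $H$. It is $C_4$-free and has $q(q+1)^2/2$ edges, which is the maximum possible for $q>13$ (Füredi, 1996).

The classical example $ER_q$ takes $\mathcal P$ to be the projective plane over $\mathbb F_q$, with $A_{xy}=1$ when $x\cdot y=0$ (Brown, 1966; Erdős et al., 1966). We write $p$ for the characteristic of $\mathbb F_q$.

### 3.2 DENOISING BY POLYNOMIALS

For an equivariant network, training on $H$ is the same as training on its random relabellings. We therefore take a uniform bijection $\pi:[n]\to\mathcal P$ and set $X_{ij}=A_{\pi(i)\pi(j)}$ for $i\ne j$. Each pair is an edge with probability $\mu=(q+1)/n$.

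Fix a flow time $t\in(0,1)$. The corrupted graph $Z$ keeps each entry of $X$ with probability $t$ and otherwise redraws it uniformly. Equivalently, entries are flipped independently with probability $\rho=(1-t)/2$. Cross-entropy and squared loss are both minimized by $\mathbb E[X_{12}\mid Z]$. We study

$$\operatorname{Err}(D)=\frac1\mu\min_{\deg f\le D}\mathbb E\big(f(Z)-X_{12}\big)^2, \tag{2}$$

and write $f_D$ for the minimizer. Its coefficients may depend on $H$ and $t$. Predicting no edges gives error one, and perfect prediction gives error zero.

### 3.3 SMALL DENSE SUBGRAPHS

A configuration on $v$ vertices has about $n^v$ placements, and each of its edges supplies a constant amount of evidence. This suggests that it becomes visible when it has about $v\log n$ edges. The following theorem controls how large $v$ must then be.

**Incidence theorem** (Lewko, 2026, Theorem 1). *In the affine plane over a field of characteristic $p>0$, any $k$ points and $l$ lines have at most $3(kl)^{2/3}+k+l+2kl/p$ incidences.*

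A finite projective configuration becomes affine after extending the field and choosing a suitable line at infinity. Applying the theorem to $u$ points and their polar lines shows that any $u$ vertices of $ER_q$ span at most

$$3u^{4/3}+u^2/p \tag{3}$$

edges. The same bound holds for $u$ vertices of a bipartite point–line incidence graph.

## 4 RESULTS

### 4.1 THE DEGREE THRESHOLD

Define
$$D^*=(\log q)^2\min\{p,(\log q)^2\}.$$

**Theorem 1 (Degree of denoising).** *For every $t\in(0,1)$ there are $c,C>0$ such that the following hold for $H=ER_q$, whenever $q$ is sufficiently large and $p\ge C\log q$.*

*(a) If $D\le cD^*$, then $\operatorname{Err}(D)\ge 1-C/q$.*

*(b) If $D\ge CD^*$, then $\operatorname{Err}(D)\le q^{-1/2}$.*

*(c) An algorithm running in time $\exp(CD^*)$ recovers $X$ exactly from $Z$ with probability at least $1-1/n$.*

For prime $q$ the threshold has order $\log^4 n$. Given $\beta\in[3,4]$, take $q=p^k$ with $k=\lfloor p^{1/(\beta-2)}/(C\log p)\rfloor$ and let $p\to\infty$. The threshold then has order $\log^\beta n$. All these graphs satisfy the same identity (1), so that identity does not determine the exponent.

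The polynomial in (b) counts approximate copies of a point–line grid through the queried pair. The main difficulty is that imperfect copies could overwhelm the count. We control them by showing that twenty suitably chosen points nearly determine such a copy. Parts (b) and (c) are proved in Appendix B.

### 4.2 WHOLE-GRAPH CONTEXT BELOW THE THRESHOLD

Let $g=\mathbb E[X_{12}\mid Z_{12}]$ be the *one-bit denoiser*. It takes values of order $1/q$.

**Theorem 2 (Local sparsity makes context useless).** *For every $t\in(0,1)$ there is $\gamma>0$ with the following property. Let $q$ be sufficiently large, $r=\gamma\log q$, and $1\le v\le(\log q)^4$. Let $H$ be a polarity graph in which, for every $u$, any $u$ vertices span at most $ru\max\{1,u/v\}$ edges. Then, for $1\le D\le rv-1$,*
$$\mathbb E(f_D-g)^2\le q^{-2-1/40}.$$

The proof is in Appendix A. Since $f_D$ is an orthogonal projection, the conclusion gives $\operatorname{Err}(D)=1-\mathbb E f_D^2/\mu=1-O(1/q)$.

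By (3), $ER_q$ satisfies the hypothesis with $v=\min\{(r/6)^3,rp/2\}$. This proves Theorem 1(a). Any $u$ vertices of a $C_4$-free graph span at most $u^{3/2}$ edges, so *every* polarity graph satisfies the hypothesis with $v=r^2$. This gives a universal lower bound of order $\log^3 n$, which the case $\beta=3$ shows to be best possible.

### 4.3 GENERATING IS EASIER THAN DENOISING

With the one-bit denoiser, the flow sampler updates pairs independently and preserves their correct marginals. It outputs $G(n,\mu)$, which has about $n^2/8$ four-cycles in expectation.

The same sampler can nevertheless produce the optimum. Its initial noise has a canonical vertex order, computable in polynomial time with high probability (Babai et al., 1980). Writing down $ER_q$ in that order is an equivariant rule that succeeds in one step. Our lower bound therefore concerns the denoising objective, and does not constrain a generator trained for reward. Montanari & Vu (2025) make the analogous observation for Gaussian diffusions.

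## 5 CONCLUSION AND LIMITATIONS

Denoising a polarity graph requires degree at least of order $\log^3 n$, although local edge moves are governed by cubic path counts. Over fields of at least logarithmic characteristic, the required degree is the number of edges in the smallest subgraph dense enough to be seen through the noise, up to constants.

**Limitations.** The degree bounds are unconditional, but they are not lower bounds on running time or on softmax networks. General conjectures passing from degree to time have counterexamples (Buhai et al., 2025; Mao, 2026). Our constants are large, so the results do not explain experiments on forty vertices. We do not determine the threshold for characteristic below $C\log q$, for non-Desarguesian planes, or when $t$ varies with $n$.

## REPRODUCIBILITY STATEMENT

There are no experiments. Apart from the incidence theorem stated in Section 3.3, the proofs of Theorems 1 and 2 use only textbook facts.

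## A THE LOWER BOUND

We prove Theorem 2. Auxiliary notation is local to each appendix. Put $s=\rho(1-\rho)/t^2$, $a=\max\{1,s^{-1/2}\}$ and $\gamma=1/(100(a+1))$. For a set $\alpha$ of pairs, write $z^\alpha=\prod_{e\in\alpha}z_e$, and similarly for other variables.

### A.1 FROM DENOISING TO CUMULANTS

We work with real polynomials in the $z_e$, modulo every $z_e^2$ and every monomial of degree above $D+1$. The norm $\|\sum c_\alpha z^\alpha\|=\sum a^{|\alpha|}|c_\alpha|$ is submultiplicative. With $\bar X_e=X_e-\mu$, define

$$W=\mathbb E\prod_e(1+z_e\bar X_e),\qquad \log W=\sum_\alpha\kappa_\alpha z^\alpha,\qquad \varepsilon^2=\sum_{\alpha\ni12}a^{2|\alpha|}\kappa_\alpha^2 .$$

**Lemma 1 (cumulant bound).** $\mathbb E(f_D-g)^2\le 2\varepsilon^2/\rho$.

**Proof.** The first step is the argument of Schramm & Wein (2022). Write $W=W_0+z_{12}W_1$, with $W_0,W_1$ free of $z_{12}$. The part of $\log W$ containing $z_{12}$ is $z_{12}W_1/W_0$. Hence, if $12\notin\beta$ and $|\beta|\le D$,

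$$\mathbb E[\bar X_{12}\bar X^\beta]=\sum_{\alpha\subseteq\beta}\kappa_{\alpha\cup\{12\}}\,\mathbb E\bar X^{\beta\setminus\alpha}. \tag{4}$$

Given $X$, the variables $Y_e=(Z_e-\rho)/t-\mu$ are independent, with mean $\bar X_e$ and variance $s$. Set

$$\Phi=\sum_{\alpha\not\ni12,\ |\alpha|\le D}\kappa_{\alpha\cup\{12\}}\prod_{e\in\alpha}\frac{Y_e-\bar X_e}{s}.$$

The products are orthogonal, so $\mathbb E\Phi^2\le\varepsilon^2$. Conditioning on $X$ and using (4) gives $\mathbb E[Y^\beta\Phi]=\mathbb E[Y^\beta\bar X_{12}]$. Thus $|\mathbb E[f\bar X_{12}]|\le\varepsilon\|f\|_2$ for every $f$ of degree at most $D$ that does not involve $Z_{12}$.

For general $f$ of degree at most $D$, let $f^{(j)}$ be its restriction to $Z_{12}=j$. Put $h_j(x)=\Pr(Z_{12}=j\mid X_{12}=x)(x-g(j))$. Then

$$\mathbb E[f(X_{12}-g)]=\sum_{j=0}^1\mathbb E[f^{(j)}h_j(X_{12})].$$

Each $h_j(X_{12})$ has mean zero, so it equals $(h_j(1)-h_j(0))\bar X_{12}$, with coefficient in $[0,1]$. Also $\|f\|_2^2\ge\rho\sum_j\|f^{(j)}\|_2^2$. Therefore $|\mathbb E[f(X_{12}-g)]|\le\varepsilon\sqrt{2/\rho}\,\|f\|_2$. Take $f=f_D-g$, which is the projection of $X_{12}-g$. □

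### A.2 SIGNED SUMS OVER CONNECTED GRAPHS

Let $B=A-\mu J$. From (1), we have $\mu\le|B_{xy}|\le1$ and, for $x\ne x'$,

$$\sum_yB_{xy}=0,\qquad \sum_yB_{xy}B_{x'y}=-\frac qn, \tag{5}$$

$$\sum_y|B_{xy}|\le3q,\qquad \sum_y|B_{xy}B_{x'y}|\le5. \tag{6}$$

For labels $x_i\in\mathcal P$, put $\zeta_{ij}=-1$ if $x_i=x_j$, and $\zeta_{ij}=z_{ij}B_{x_ix_j}$ otherwise. For a set $U\subseteq[n]$ of size $u$, define

$$w(U)=n^{-u}\sum_{x\in\mathcal P^U}\ \sum_{G\text{ connected on }U}\ \prod_{e\in G}\zeta_e .$$

**Lemma 2 (a power saving per vertex).** *If $2\le u\le2D+2$, then $\|w(U)\|\le q^{-(1+1/50)(u-1)}$.*

**Proof of the reduction to injective sums.** Since $u\le2(\log q)^5$, every factor $(au)^{O(u)}$ is $q^{o(u)}$, uniformly in $u$.

Group terms by the partition $\sigma$ of $U$ into *classes* of equal labels, and by the set $\alpha$ of edges of $G$ joining different classes. This gives

$$w(U)=n^{-u}\sum_{\sigma,\alpha}c(\sigma,\alpha)\,T(\sigma,\alpha)z^\alpha,\qquad T(\sigma,\alpha)=\sum_x\prod_{ij\in\alpha}B_{x_ix_j},$$

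where $x$ assigns distinct labels to the classes.

To describe $c(\sigma,\alpha)$, contract each component of $(U,\alpha)$. The pairs within classes then form a multigraph, and $c(\sigma,\alpha)$ is the alternating sum over its connected spanning subgraphs. This sum vanishes if the multigraph is disconnected or has a loop. By deletion–contraction, its absolute value is at most the number of spanning trees, hence at most $u^{2u}$. We may therefore assume:

- (i) $\alpha$ connects the classes;
- (ii) no class contains two vertices of one component of $\alpha$.

Let $\tau$ be the partition into components of $\alpha$. By (ii), labels are distinct within each block of $\tau$. Fix any labels with this property and put $y=\max\{1,u/v\}$. By hypothesis, at most $ruy$ pairs within blocks are mapped to edges of $H$. Summing over sets $\alpha'$ of at most $D+1$ pairs within blocks gives

$$\sum_{\alpha'}\prod_{ij\in\alpha'}a|B_{x_ix_j}|\le y^{D+1}\prod_{ij}\Big(1+\frac{a|B_{x_ix_j}|}{y}\Big)\le e^{(a+1)ru+a\mu u^2}=:\Lambda. \tag{7}$$

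Here we used $(D+1)\log y\le ru$. The same bound holds on any subset of $U$, and $\Lambda=q^{u/100+o(u)}$. Since $n\ge q^2$ and $1/24-1/100>1/50$, it suffices to prove

$$\sum_{\sigma,\alpha}a^{|\alpha|}|T(\sigma,\alpha)|\le\Lambda\,q^{u+1-u/24+o(u)}. \tag{8}$$

The partition with one class contributes $n$, which is within this bound. Assume there are at least two classes. Call a vertex *light* if it forms a class by itself and has degree at most two in $\alpha$. By (ii), the neighbours of any vertex lie in distinct classes.

**Proof with at most $u/4$ light vertices.** Choose $\alpha_0\subseteq\alpha$ with at most $3u$ edges, so that every class meets an edge and every non-light singleton class meets at least three. There are $u^{O(u)}$ choices of $(\sigma,\tau,\alpha_0)$. For each, (7) bounds the sum over the remaining edges.

It remains to sum $\prod_{ij\in\alpha_0}|B_{x_ix_j}|$ over distinct labels. Order the classes and sum out their labels from last to first. By (6), a class with zero, one, or at least two earlier neighbouring classes contributes at most $2q^2$, $3q$, or $5$, respectively.

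In a uniformly random order, a class with $d\ge1$ neighbouring classes contributes $3/(d+1)$ in expectation to the exponent of $q$. This is at most $3/4$ for a non-light singleton and at most $3/2$ for any class. Each nonsingleton class has at least two vertices, so some order has exponent at most $3u/4+(3/4)(u/4)=15u/16$. This is within (8).

**Proof with more than $u/4$ light vertices.** The light vertices contain a set $I$ that is independent in $\alpha$ and has $|I|\ge u/12$. Call the classes outside $I$ *old*, and keep their labels distinct.

Remove the other distinctness conditions by Möbius inversion on the partition lattice. This writes $T$ as a combination, with coefficients at most $u!$ in absolute value, of sums indexed by partitions $\omega$ of the classes. Each block of $\omega$ contains at most one old class, and labels are constant on blocks.

If $i\in I$ is a block by itself, sum out its label using (5). For degree one the result is zero. For degree two, with neighbours $j,j'$, its absolute value is $q/n\le|B_{x_jx_{j'}}|$, so we replace $i$ by an edge $jj'$.

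What remains is a connected multigraph on the other blocks. Each of them contains an old class or at least two vertices of $I$, so there are at most $u-|I|/2\le u-u/24$ blocks. Choose a spanning tree. Let $\alpha_0$ consist of the edges of $\alpha$ that meet $I$ or belong to this tree, so $|\alpha_0|\le3u$.

There are $u^{O(u)}$ choices of $\sigma,\tau,I,\omega,\alpha_0$ and the tree. Fix them and take absolute values. The edges of $\alpha\setminus\alpha_0$ join old classes, so (7) bounds their sum by $\Lambda$. Bound all other non-tree entries of $B$ by one and drop distinctness. By (6), the tree sum is at most $n(3q)^{u-u/24-1}$. This proves (8). □

### A.3 SUMMING THE CUMULANTS

Fix $V\subseteq[n]$ with $2\le k=|V|\le2D+2$, and set $z_e=0$ for pairs not contained in $V$. The product $\prod_{ij\subseteq V}(1+\zeta_{ij})$ vanishes unless the labels are distinct. Its average over independent uniform labels is therefore a positive constant times $W$.

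Expanding by connected components, this average equals $\Xi(w)$, where

$$\Xi(y)=\sum_{\mathcal U}\prod_{U\in\mathcal U}y_U$$

and $\mathcal U$ ranges over families of disjoint subsets of $V$ of size at least two.

Put $\theta=1/(8k^2)$. At $y_U=\theta^{|U|-1}$ we have $\sum_Uy_U\le1/4$, so $\Xi-1\le e^{1/4}-1<1/2$. At this point, the absolute values of the terms of the power series $\log\Xi$ sum to at most one. By Lemma 2, the series also converges at $y=w$, where it differs from $\log W$ by a constant.

The sets in any monomial $\prod_i y_{U_i}$ of $\log\Xi$ form a connected family. Indeed, $\Xi$ factorizes when its variables are restricted to subsets of two disjoint sets. A monomial contributing to some $z^\alpha$ with vertex set $V$ must also cover $V$, so $\sum_i(|U_i|-1)\ge k-1$. Lemma 2 now gives

$$\sum_{V(\alpha)=V}a^{|\alpha|}|\kappa_\alpha|\le\big(8k^2q^{-1-1/50}\big)^{k-1}\le q^{-(1+1/60)(k-1)}.$$

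Squaring and summing over $V\ni1,2$,

$$\varepsilon^2\le\sum_{k\ge2}n^{k-2}q^{-(2+1/30)(k-1)}\le2q^{-2-1/30}.$$

Lemma 1 completes the proof of Theorem 2. □

## B THE UPPER BOUND

Let $H=ER_q$ and $R=\lceil K\log q\rceil$, where $K=K(t)$ is chosen in Appendix B.3. We take $C$ large enough that $p>2R$. Implied constants in Appendices B.1 and B.2 are absolute.

### B.1 THE GRID

Let $\Gamma$ be the bipartite graph on two copies of $\mathbb Z^2$, called points and lines, in which

$$(a,u)\sim(a',u')\iff u+u'=aa'.$$

This is incidence between integer points and lines of integer slope and intercept. Let $Q(s)$ be the subgraph induced by the vertices with $|a|\le s$ and $|u|\le s^2$.

The map $\Delta(a,u)=(2a,4u)$, applied on both sides, embeds $\Gamma$ in itself. Each $h=(i,j,k)\in\mathbb Z^3$ defines an automorphism, acting on points and lines by

$$(a,u)\mapsto(a+i,\ u+ja+k),\qquad (a',u')\mapsto(a'+j,\ u'+ia'+ij-k).$$

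Distinct $h$ send any given edge to distinct edges.

Let $\mathcal K$ be the twenty points $\{0,1,2,3\}\times\{-2,\dots,2\}$. A *derivation* is a sequence of vertices, each of which lies in $\mathcal K$ or is adjacent to two distinct earlier vertices.

**Lemma 3 (short constructions).** *There is $C_1\ge1$ such that, for $s\ge2$, every vertex of $Q(s)$ has a derivation of length at most $C_1\log s$ inside $Q(C_1s)$.*

**Proof.** We first show that every vertex has some derivation. Suppose the points $\{0,\dots,3\}\times[-b,b]$ are derived, with $b\ge2$. For $a\in\{0,\dots,3\}$, choose $e=\pm1$ with $a+2e\in\{0,\dots,3\}$. The point $(a,b+1)$ lies on the line through $(a+e,b)$ and $(a+2e,b-1)$. It also lies on the line through $(a+e,b-1)$ and $(a+2e,b-3)$. The point $(a,-b-1)$ is handled symmetrically. We thus derive four full columns, then every line, then every point.

Rounding towards zero writes any $w\in Q(s)$ as $h\Delta w'$, with $w'\in Q(s/2)$, $|i|,|j|\le1$ and $|k|\le3$. Apply $h\Delta$ to a derivation of $w'$, and precede it by a fixed derivation of the points of $h\Delta\mathcal K$. This adds $O(1)$ steps and replaces a containing box $Q(S)$ by $Q(2S+O(1))$. Iterate until $s<1$, where only the two vertices $(0,0)$ remain. □

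Let $F$ have as vertices the reductions of those of $Q(R)$ modulo $p$, with adjacency given by the same equation in $\mathbb F_p$. Its degrees lie between $R+1$ and $2R+1$; for the lower bound, choose $a'$ so that $aa'$ and $u$ do not have opposite signs. Its numbers of vertices and edges satisfy

$$v=\Theta(R\min\{p,R^2\}),\qquad m=\Theta(Rv). \tag{9}$$

The reduction $Q(R)\to F$ is injective on each neighbourhood, and its fibres have size $\Theta(R^3/v)$.

### B.2 COUNTING APPROXIMATE COPIES

A *labelling* is a map $\varphi:V(F)\to\mathcal P$ that is injective on each side. It *misses* an edge $ww'$ if $A_{\varphi(w)\varphi(w')}=0$. The labelling $(a,u)\mapsto[a:u:1]$, $(a',u')\mapsto[a':-1:-u']$ misses nothing.

Write $M_w$ for the number of missed edges at $w$, and $M$ for the total. Call $w$ *bad* if $M_w>\delta R$, where $\delta\le1/10$ is a sufficiently small absolute constant. We repeatedly use this consequence of (1):

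$$\text{two unmissed edges at }w\text{ determine }\varphi(w)\text{ from the labels of their other ends.} \tag{10}$$

**Lemma 4 (approximate copies are few).** *There is an absolute integer $C_0$ such that, for every $b\ge0$, at most $n^{C_0(b+v/R)}$ labellings have at most $b$ bad vertices. At most $n^{C_0(b+1)}$ of these also have $M\le\delta m/\log R$.*

**Proof that nearby labellings nearly coincide.** By (3) and (9), there is an absolute $\eta>0$ such that every nonempty set $S$ of at most $\eta v$ vertices spans fewer than $R|S|/5$ edges.

Suppose two labellings, each with at most $b$ bad vertices, differ exactly on such a set $S$. By (10), a vertex of $S$ has at most one edge leaving $S$ that neither labelling misses. If the vertex is bad for neither labelling, it therefore has at least $R-2\delta R\ge4R/5$ neighbours in $S$. If $|S|>4b$, this applies to more than half of $S$, which gives too many edges. Hence $|S|\le4b$.

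Consequently, a family of labellings with at most $b$ bad vertices, pairwise differing on at most $\eta v$ vertices, has size at most

$$(vn)^{4b}\le n^{8b}. \tag{11}$$

**Proof of the first count.** If $b\ge\delta v$, the trivial bound $n^v$ suffices. Otherwise $\sum_wM_w\le4\delta Rv$.

Make each vertex a seed independently with probability $L/R$, for a large constant $L$. Each vertex with at least two seed neighbours picks two of them uniformly. Say that a vertex *fails* if it cannot pick, or if one of its picked edges is missed. A picked pair is uniform among all pairs of neighbours. The expected number of failures is thus at most

$$v\Pr(\operatorname{Bin}(R,L/R)\le1)+8\delta v\le\eta v/8.$$

By Markov's inequality, with probability at least $1/2$ there are at most $4Lv/R$ seeds and at most $\eta v/2$ failures. Some fixed choice of seeds and picks therefore has this property for half of the labellings. By (10), two of those with the same seed labels differ on at most $\eta v$ vertices. By (11), the count is at most $2n^{4Lv/R+8b}$.

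**Proof of the second count.** Pull each labelling back to $Q(R)$, where it misses $O(\delta R^4/\log R)$ edges. Property (10) still holds, because reduction is injective on neighbourhoods.

Put $s=\lfloor R/(2C_1+1)\rfloor$, and choose $h$ uniformly subject to $|i|,|j|\le s$ and $|k|\le s^2$. The formulas for $h$ give

$$Q(s)\subseteq hQ(2s),\qquad hQ(2C_1s)\subseteq Q(R).$$

For each $w\in Q(2s)$, fix a derivation from Lemma 3. It uses $O(\log R)$ edges. Under $h$, each is uniform on at least $s^4$ edges, so the probability that any of them is missed is $O(\delta)$. When none is missed, the labels of $h\mathcal K$ determine the label of $hw$.

By Markov's inequality and averaging, some fixed $h$ leaves only $O(\delta R^3)$ vertices of $Q(s)$ undetermined for half of the labellings. Take two of those that agree on $h\mathcal K$, and let $S\subseteq Q(R)$ be their disagreement set. Then $|S\cap Q(s)|=O(\delta R^3)$.

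To extend this bound to $Q(R)$, define layers on both sides by

$$L_l=\big\{(a,u):\ s/2\le|a|\le s,\ \ |u|\le\min\{(1+l/4)s^2,R^2\}\big\}$$

for $0\le l\le\lceil4R^2/s^2\rceil$, and take all of $Q(R)$ as one final layer. Every vertex of a layer after $L_0$ has at least $s/2$ neighbours in the preceding layer. To see this, choose $s/2\le|a'|\le s$ so that $aa'$ and $u$ do not have opposite signs. Then $|aa'-u|\le R^2$. If $s/2\le|a|\le s$, we also have $|aa'-u|\le\max\{|u|-s^2/4,s^2\}$.

For a vertex of $S$, all but one of these edges are missed by one of the two labellings or end in $S$. Thus

$$(s/2-1)|S\cap L_{l+1}|\le(2R+1)|S\cap L_l|+O(\delta R^4).$$

There are $O(1)$ layers and $L_0\subseteq Q(s)$, so $|S|=O(\delta R^3)$. The two labellings therefore differ on $O(\delta v)$ vertices of $F$. The implied constant does not depend on $\delta$, so this is at most $\eta v$ for small $\delta$. By (11), the count is at most $2n^{20+8b}$. □

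### B.3 THE DENOISING POLYNOMIAL

**Choosing a tolerance.** Define the *defect* of a labelling as

$$\max\Big\{\max_w\frac{M_w}{\delta R},\ \frac{M\log R}{\delta m}\Big\}.$$

At least one labelling has defect zero. By Lemma 4, at most $n^{C_0}\le q^{3C_0}$ have defect at most one. Put $\lambda=1/(30C_0)$. By the pigeonhole principle, there is $\theta\in\{0,\lambda,\dots,1-\lambda\}$ such that

$$|\mathcal G^+|\le q^{1/10}|\mathcal G|, \tag{12}$$

where $\mathcal G$ and $\mathcal G^+$ are the labellings of defect at most $\theta$ and $\theta+\lambda$, respectively.

**The test.** Take an injection $\psi:V(F)\to[n]$ and a *root* edge $e$ of $F$. Estimate the miss indicator of each other edge $ww'$ by $1-(Z_{\psi(w)\psi(w')}-\rho)/t$, and that of the root by zero. The pair $(\psi,e)$ *passes* if the resulting estimated defect is at most $\theta+\lambda/2$.

Let $S_{xy}$ count the passing pairs that send the point and line ends of the root to $x$ and $y$. Each test reads fewer than $m$ bits. Hence $S_{xy}$ is a polynomial of degree less than $m=O_t(D^*)$.

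**Errors of the test.** Condition on $\pi$ and use it to identify $[n]$ with $\mathcal P$. The passing probability $P(\varphi,e)$ depends only on $e$ and the set of missed edges. We define it by the same rule for labellings that are not injective.

Omitting the root changes each expected count by at most one. Hoeffding's inequality therefore gives $c'>0$, depending on $t$ but not on $K$, with these properties:

- A labelling in $\mathcal G$ fails with probability at most $(v+1)e^{-c'R}$.
- A labelling outside $\mathcal G^+$ with $b$ bad vertices passes with probability at most $e^{-c'R(b+1)}$.
- If it also has $M>\delta m/\log R$, it passes with probability at most $e^{-c'Rb-c'm/\log^2R}$.

For the dependence on $b$, note that at least $b/2$ bad vertices lie on one side, and their estimates use disjoint edges. The last bound is the geometric mean of this bound and the bound for the estimate of $M$.

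Now sum over $b$ using Lemma 4. Use its second count when $M\le\delta m/\log R$, and its first count otherwise. Since $(v/R)\log n=o(m/\log^2R)$, taking $K$ sufficiently large gives

$$\sum_{\varphi\notin\mathcal G^+,\ e}\sqrt{P(\varphi,e)}\le n^{-10},\qquad \sum_{\varphi\in\mathcal G,\ e}\big(1-P(\varphi,e)\big)\le n^{-10}. \tag{13}$$

Let $S^+_{xy}$ be the part of $S_{xy}$ coming from $\mathcal G^+$. By Minkowski's inequality, $\|S_{xy}-S^+_{xy}\|_2\le n^{-10}$.

**Symmetry.** A matrix in $GL_3(q)$ acts on point-side labels, and its inverse transpose acts on line-side labels. This preserves missed edges. The action is transitive on the $n(q+1)$ ordered pairs with $A_{xy}=1$, and on the $nq^2$ other pairs.

Let $\Omega_{xy}$ be the set of rooted labellings from $\mathcal G^+$ with root labels $(x,y)$. Put $T=m|\mathcal G|/(n(q+1))$. The orbit of the perfect labelling shows that $T\ge1$. By (12),

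$$|\Omega_{xy}|\le q^{1/10}T\ \text{ if }A_{xy}=1,\qquad |\Omega_{xy}|\le2q^{-9/10}T\ \text{ if }A_{xy}=0. \tag{14}$$

A labelling in $\mathcal G$ misses at most half of the edges. Hence, when $A_{xy}=1$, at least $T/2$ members of $\Omega_{xy}$ come from $\mathcal G$. The sum $N=\sum_{\Omega_{xy}}P(\varphi,e)$ is the same for all such pairs, and $N\ge T/4$.

Fix an edge $xy$ of $H$, and apply a uniform element of its stabilizer to a member of $\Omega_{xy}$. On either side, the stabilizer has three orbits, of sizes $1$, $q$ and $q^2$. Each non-root label is therefore uniform on at least $q$ values.

Moreover, a given point and a given line of $F$ receive equal labels with probability at most $2/q$. There are three cases.

- If either is an end of the root, this follows from the preceding paragraph and $x\ne y$.
- Otherwise, if their labels are incident, equality puts the point label on the conic $z\cdot z=0$. Since $q$ is odd, this conic has $q+1$ points, with at most two on any line.
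- Otherwise, use the central collineations with centre $x$ whose axis is the line label. They fix the root pair and that line, and move the point label uniformly over at least $q-1$ values.

Thus at most a $v^2/q$ fraction of each stabilizer orbit fails to be injective.

**Proof of Theorem 1(b).** For an edge $xy$, the last observation gives $\mathbb ES^+_{xy}=(1-O(v^2/q))N$.

Two tests rooted at $(x,y)$ read disjoint bits unless they share a non-root label. This happens for at most a $v^2/q$ fraction of the pairs in $\Omega_{xy}^2$. By (14),

$$\operatorname{Var}S^+_{xy}\le v^2q^{-4/5}T^2.$$

For a nonedge, (14) gives $S^+_{xy}\le8q^{-9/10}N$ always. Therefore $f=S_{12}/N$ satisfies

$$\mu^{-1}\mathbb E(f-X_{12})^2=O(v^2q^{-4/5})+O(\mu^{-1}q^{-9/5})\le q^{-1/2},$$

because $v$ is polylogarithmic in $q$. □

**Proof of Theorem 1(c).** By (13), with probability at least $1-2n^{-10}$, every injective labelling in $\mathcal G$ passes with every root, and no labelling outside $\mathcal G^+$ passes. On this event, $S_{xy}\ge T/4$ on every edge and $S_{xy}\le2q^{-9/10}T$ on every nonedge. Thresholding at $T/8$ recovers $X$.

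Enumerating all labellings computes $\theta$, $T$ and every $S_{xy}$ in time $n^{O(v)}=\exp(O_t(D^*))$. □
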